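# Limits of Double and Triple Robustness in Sequential Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence can be tested sequentially by betting that a model's loss increases when one input is resampled. If the resampling kernel has error $a_n$ and the model has error $b_n$, Reyero-Lobo et al. (2026a) control the type-I error through $\sum_n a_nb_n$. They also argue informally that the adaptive GRAPA bet supplies a third factor $n^{-1/2}$.

For coin-betting with bounded losses and four ways of measuring the errors, we determine exactly which rates are safe over an infinite horizon. In each case one series decides. If it converges, the worst-case inflation vanishes with enough pretraining, whatever the bets. If it diverges, the worst-case type-I error is one, for constant bets and GRAPA alike. For squared loss with nondegenerate noise, chi-squared kernel error and uniform model error, the series improves to $\sum_n a_n^2b_n^2$. Under chi-squared and $L_2$ errors, any loss-based test that gains the third factor needs quadratically more data on some alternatives.

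Failure does not require adversarial learners. For the absolute loss, we give nulls on which least squares recovers both the Bayes predictor and the kernel at the parametric rate, yet GRAPA rejects with probability one.

## 1 Introduction

Many scientific questions ask whether an input $X$ carries information about an output $Y$ beyond that in the other inputs $Z$. For continuous $Z$, the hypothesis $X\perp\!\!\!\perp Y\mid Z$ admits no nontrivial valid test without further assumptions (Shah and Peters, 2020). The *model-X* approach assumes that the law of $X$ given $Z$ is known (Candès et al., 2018). One can then replace $X$ by a resampled dummy and check whether a predictive model gets worse. Shaer et al. (2023) turned this comparison into a betting game that may be monitored indefinitely.

In applications the conditional law is learned. Every round is then slightly unfair, and an unlimited number of rounds may turn a small bias into a false discovery.

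Reyero-Lobo et al. (2026a) observed that the model helps: under the null, a good model eventually stops using $X$. They proved a *double robustness* bound involving the product of the kernel and model errors. They further suggested a *triple robustness*, on the grounds that adaptive bets shrink under the null. Their theorem treats a constant bet and has no accompanying lower bound.

We determine how far these two statements can be taken for coin-betting with bounded losses.

- We give necessary and sufficient conditions on the error rates for worst-case safety (Theorems 3.2 and 3.3). They are weaker than summability of $a_nb_n$ in five of the eight cases considered. GRAPA changes none of them.
- For tests that see only the two losses, triple robustness under chi-squared and $L_2$ errors costs a squared sample size on some alternatives (Corollary 4.2).
- For a class of root-$n$ learners, the wealth under the null behaves like an explicit power of the sample size (Theorem 5.1). With the absolute loss, the exponent can be positive for ordinary least squares (Theorem 5.2).

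## 2 Problem statement

Let $(X_n,Y_n,Z_n)$ be i.i.d. from a null distribution $P$, and let $K(\cdot\mid Z)$ be the law of $X$ given $Z$. The loss $l$ takes values in $[0,1]$. Write $R_z(u)=\mathbb E[l(u,Y)\mid Z=z]$, and let the Bayes predictor $m_0(z)$ minimize $R_z$.

Before round $n$, a model $\widehat m_n$, a kernel $K_n$ and a bet $\lambda_n$ are chosen from the past $\mathcal F_{n-1}$. A dummy $\widetilde X_n\sim K_n(\cdot\mid Z_n)$ is drawn, conditionally independently of $(X_n,Y_n)$. Set
$$
T_n=l(\widehat m_n(X_n,Z_n),Y_n),\qquad \widetilde T_n=l(\widehat m_n(\widetilde X_n,Z_n),Y_n),\qquad D_n=\widetilde T_n-T_n .
$$
After $n_0$ pretraining observations, the coin-betting wealth is
$$
W_N=\prod_{n=n_0+1}^N(1+\lambda_nD_n).
$$
The test rejects when $W_N\ge1/\alpha$. GRAPA (Waudby-Smith and Ramdas, 2024) takes $\lambda_{N+1}$ to be a maximizer over $[0,1]$ of
$$
F_N(\lambda)=\sum_{n=n_0+1}^N\log(1+\lambda D_n).
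$$

Let $r_n(x,z,y)=l(\widehat m_n(x,z),y)-l(m_0(z),y)$. For deterministic $a_n,b_n\in[0,1]$ we consider four scenarios. Expectations are over a fresh observation, with the learners held fixed.

1. **(i)** $\mathbb E\,\mathcal W_1(K_n,K)\le a_n$, and $r_n$ is $b_n$-Lipschitz in $x$.
2. **(ii)** $\mathbb E\,\mathrm d_{\rm TV}(K_n,K)\le a_n$, and $\sup|r_n|\le b_n$.
3. **(iii)** $\mathbb E\,\chi^2(K_n\Vert K)\le a_n^2$, and $\mathbb E\,r_n(X,Z,Y)^2\le b_n^2$.
4. **(iv)** $\mathbb E\,\chi^2(K_n\Vert K)\le a_n^2$, and $\sup|r_n|\le b_n$.

The first three are those of Reyero-Lobo et al. (2026a, Proposition 4.1), with $b_n$ constant in $(z,y)$. Their Theorem 4.2 gives an error bound of the form $\alpha\exp(\lambda\sum_n a_nb_n)$, plus the probability that the scenario fails. Triple robustness would replace the series by $\sum_n n^{-1/2}a_nb_n$. The proposed factor comes from Wang et al. (2026), who prove an $n^{-1/2}$ rate for GRAPA on i.i.d. payoffs with mean zero and positive variance. Here the payoffs are biased and their variance vanishes.

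Other work bounds the inflation in several ways. Berrett et al. (2020) use a total variation distance, which is sharp for a worst-case statistic, and Grünwald et al. (2024) give a sequential version. He and Sutherland (2026) obtain an exponential of accumulated bias for a kernel-based statistic. Product-type errors also appear in Reyero-Lobo et al. (2026b) and, for copula e-values, in arXiv:2612.10837.

The closest precedent for our squared-loss bound is Chakraborty et al. (2024). They prove asymptotic validity of the fixed-sample holdout randomization test under a product condition on chi-squared and regression errors. We know of no earlier matching thresholds for the sequential test.

## 3 Analysis under the null

Write $\mu_n=\mathbb E[D_n\mid\mathcal F_{n-1}]$ and $v_n=\mathbb E[D_n^2\mid\mathcal F_{n-1}]$. The expected logarithmic gain in one round is roughly $\lambda_n\mu_n-\lambda_n^2v_n/2$. Thus a bias can be exploited only to the extent $\min(|\mu_n|,\mu_n^2/v_n)$. We track this quantity. All proofs are in Appendix A.

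### 3.1 Double robustness

The bias is smaller when the risk is flat at its minimum and the loss remains noisy.

**Definition 3.1 (Regular risk).** The risk is *$C$-regular* if
$$
|R_z(u)-R_z(u')|\le Cb\;\mathbb E\big[(l(u,Y)-l(u',Y))^2\mid Z=z\big]^{1/2}
$$
for all $z$, all $b$, and all predictions $u,u'$ whose losses are within $b$ of that of $m_0(z)$, uniformly in $y$.

For example, let outputs and predictions range over an interval of length $w\le1$, and suppose $\operatorname{Var}(Y\mid Z)\ge\sigma^2>0$. Then squared loss is $1/(w\sigma)$-regular.

| Scenario | Any bounded loss | Regular risk |
|---|---|---|
| (i) Wasserstein, Lipschitz | $ab$ | $ab$ |
| (ii) Total variation, uniform | $ab$ | $ab^2$ |
| (iii) Chi-squared, $L_2$ | $a\min(a,b)$ | $a\min(a,b)$ |
| (iv) Chi-squared, uniform | $a\min(a,b)$ | $a^2b^2$ |

*Table 1: The function $\gamma(a,b)$ that determines safety.*

**Theorem 3.2 (Type-I error inflation).** Fix a cell of Table 1. In the first column put $C_0=2$. In the second, assume $C$-regularity and put $C_0=\max(2,C^2)$. Suppose that, with probability at least $1-\delta$, the scenario holds for all $n>n_0$. Let
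$$
S=C_0\sum_{n>n_0}\gamma(a_n,b_n),\qquad L=\log(1/\alpha).
$$
Then, for all predictable bets $\lambda_n\in[-1,1]$,
$$
P\Big(\sup_NW_N\ge1/\alpha\Big)\le\delta+\alpha\exp\big(2\sqrt{SL}\big).
$$

In particular, if the series converges and $\delta\to0$, the bound tends to $\alpha$ as $n_0\to\infty$.

### 3.2 Matching lower bounds

**Theorem 3.3 (Type-I error one).** For each cell of Table 1 there are a null distribution and a bounded loss with the following property. Whenever $\sum_n\gamma(a_n,b_n)=\infty$, some deterministic sequence $(K_n,\widehat m_n)$ satisfies the scenario and gives
$$
W_N\longrightarrow\infty\qquad\text{almost surely.}
$$
This holds for every $n_0$, for every constant bet in $(0,1]$, for every mixture of such bets, and for GRAPA. In the second column, the loss is the squared loss and the risk is $32$-regular.

To illustrate, take $a_n=b_n=n^{-r}$. The earlier bound is finite for $r>1/2$, and triple robustness predicts safety for $r>1/4$. The exact condition is:

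- $r>1/4$ in scenario (iv) with regular risk;
- $r>1/3$ in scenario (ii) with regular risk;
- $r>1/2$ in the other six cells.

The predicted range is thus correct in one cell, and there it holds for constant bets too.

**Remark 3.4.** The dependence on $\sqrt{SL}$ is needed. In the regular cell (iv), the worst-case error subject to $\sum_na_n^2b_n^2\le s_0$ is at least $1-\Phi(\sqrt{2L}-\sqrt{s_0/2})$. For fixed $s_0>0$, this equals $\alpha\exp((1+o(1))\sqrt{s_0L})$ as $\alpha\to0$.

**Remark 3.5.** Both theorems remain true if $\widetilde T_n$ is averaged over several dummies, or replaced by its expectation over the dummy. Averaging preserves $\mu_n$ and the lower bound (1) on $v_n$ in the appendix, and it cannot increase $v_n$.

## 4 Analysis under the alternative

A more cautious betting rule might tolerate larger errors. We now bound the power that it must give up.

Call a sequential test *loss-based* if it sees only the pairs $(T_n,\widetilde T_n)$ and its own randomness. This includes every antisymmetric bet tuned on past losses, and density-based tests of their exchangeability. In this section we number rounds from the start of betting.

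**Theorem 4.1 (Kernel error imitates signal).** Fix a scenario and $a,b\in(0,1]$, and take $\gamma$ from the second column of Table 1. For squared loss there are a null $P$ with $32$-regular risk, an alternative $Q$, a kernel $K'$ and a model $m$ such that:

1. under $P$, the pair $(K',m)$ satisfies the scenario with errors $(a,b)$;
2. under $Q$, the kernel $K'$ is exact, $m$ is the Bayes predictor, and $\mathbb E_Q\log(1+D)\ge2^{-14}\gamma(a,b)$;
3. $(T,\widetilde T)$ has the same law under $P$ and $Q$.

At every time, therefore, the power of a loss-based test under $Q$ equals its type-I error under $P$.

Call a loss-based test *triply robust* if, for some $\varepsilon>0$, its type-I error with squared loss is at most $1/2$ whenever scenario (iii) holds and $\sum_nn^{-1/2}a_nb_n\le\varepsilon$.

**Corollary 4.2 (The price of triple robustness).** Fix $\alpha<1/2$. For every $a\in(0,1]$ there is an alternative, with exact kernel and Bayes predictor, on which:

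- the constant bet $\lambda=1$ rejects after $O(a^{-2})$ observations in expectation;
- every triply robust loss-based test has power at most $1/2$ up to time $\varepsilon^2/(4a^4)$.

Triply robust tests do exist. The Krichevsky–Trofimov-type bet $\lambda_n=n^{-1}\sum_{i<n}D_i$, the other rule mentioned by Reyero-Lobo et al. (2026a), gives one (Appendix A.5). It divides by $n$, whereas GRAPA effectively divides by $\sum_{i<n}D_i^2$. The two rules behave very differently once the model converges.

## 5 Least squares learners

The learners in Theorem 3.3 are designed to break the test. We now consider ordinary learners trained on the tested stream. Their errors are of order $n^{-1/2}$, which is on the boundary of the first column of Table 1.

### 5.1 Growth exponent

**Theorem 5.1.** Suppose that $(\widehat m_n,K_n)$ is determined by a finite-dimensional vector
$$
\omega_n=\frac1n\sum_{i<n}\xi_i+O(n^{-2/3})\quad\text{almost surely},
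$$
where $\xi_i=\xi(X_i,Y_i,Z_i)$ is bounded and centered, with covariance $\Sigma$. Suppose that $|D_n|\le1/2$ and that, almost surely,
$$
D_n=O(\|\omega_n\|),\qquad \mu_n=\bar\mu(\omega_n)+O(\|\omega_n\|^3),\qquad v_n=\bar v(\omega_n)+O(\|\omega_n\|^3),
$$
where $\bar\mu$ and $\bar v$ are locally Lipschitz and positively homogeneous of degree two. For $G\sim\mathcal N(0,\Sigma)$, put $\mu_\star=\mathbb E\bar\mu(G)$ and $v_\star=\mathbb E\bar v(G)$, and assume $v_\star>0$.

Then, for every constant bet $\lambda\in[0,1]$,
$$
\frac{\log W_N}{\log N}\longrightarrow\lambda\mu_\star-\frac{\lambda^2v_\star}2\qquad\text{almost surely.}
$$
The GRAPA bet converges almost surely to the point $\lambda_\star$ of $[0,1]$ closest to $\mu_\star/v_\star$. Its wealth obeys the same limit with $\lambda=\lambda_\star$.

### 5.2 An example

Let $Z=(Z_1,Z_2)$ be two independent fair signs, and put $\bar Z=(1,Z_1,Z_2)$. Let $X\in\{-1,1\}$ satisfy
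$$
\mathbb E[X\mid Z]=\theta^\top\bar Z,\qquad\theta=(\theta_0,\theta_1,\theta_2),\quad\|\theta\|_1<1.
$$
Given $Z$, and independently of $X$, draw $16Y$ uniformly from the list
$$
(-1,-1,0,0,4)\ \text{ if }Z_1Z_2=1,\qquad(-4,0,0,0,2)\ \text{ if }Z_1Z_2=-1.
$$
The test uses the absolute loss, whose unique Bayes predictor is $m_0=0$. The model is the least squares regression of $Y$ on $(\bar Z,X)$, with predictions clipped to $[-1/4,1/4]$. The conditional mean of $X$, which determines $K_n$, is estimated by one of:

- **(a)** the average of $X$ in each of the four cells of $Z$;
- **(b)** least squares regression of $X$ on $\bar Z$, clipped to $[-1,1]$;
- **(c)** maximum likelihood for $\theta$.

Each fit uses all past observations and is chosen arbitrarily when undefined.

**Theorem 5.2 (Least squares can have type-I error one).** For all three estimators, almost surely, the kernel and model errors in all four scenarios are $O(\sqrt{\log\log n/n})$. Theorem 5.1 applies, with
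$$
\mu_\star^{(a)}=\frac{1-\theta_0^2-(\theta_1+\theta_2)^2}{400(1-\|\theta\|_2^2)},\qquad
\mu_\star^{(b)}=\frac{-\theta_1\theta_2}{200(1-\|\theta\|_2^2)},\qquad
\mu_\star^{(c)}=0.
$$
Consequently, in case (a) for every $\theta$, and in case (b) whenever $\theta_1\theta_2<0$, the GRAPA bet has a positive limit. The test then rejects with probability one, for every $\alpha$ and every $n_0$. In case (c), the GRAPA bet tends to zero and every positive constant bet has $W_N\to0$ almost surely.

With $\theta=0$ in case (a), the input declared important is a fair coin independent of everything else. Cases (b) and (c) fit the same correct kernel model at the same rate. What separates them is the covariance between the kernel error and the fitted coefficient of $X$, which $a_n$ and $b_n$ do not record.

**Remark 5.3.** The exponents in this example are small, so false rejection is slow. They scale with the number of fitted parameters. If we append an independent uniform label with $k$ values to $Z$ and fit both learners separately for each label, then $\mu_\star$, $v_\star$ and the exponent are all multiplied by $k$.

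## 6 Discussion

Double robustness improves substantially when the risk is regular and the model converges uniformly. The improvement comes from the noise in the loss and holds for every betting rule. In the worst case over the rate classes studied here, GRAPA adds nothing to it.

At the parametric rate, the choice of kernel estimator can matter as well as its accuracy. This agrees with the prequential view of efficiency (Dawid, 1984) and with the $\log N$ effects known for plug-in codes (Grünwald and de Rooij, 2005). We have not shown that maximum likelihood gives level $\alpha$ in case (c), only that it removes the polynomial growth. The exact type-I error there remains open, as do the corresponding thresholds for sign and exponential e-values.

# Supplementary Materials

## A Proofs

Sums over betting rounds start at $n_0+1$. We write $V_N=\sum_{n\le N}D_n^2$.

### A.1 Regularity of the squared loss

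Since $2y$ ranges over an interval of length $2w$,
$$
\sup_y|l(u,y)-l(m_0,y)|=|u-m_0|\sup_y|u+m_0-2y|\ge w|u-m_0|.
$$
The predictions in Definition 3.1 are therefore within $b/w$ of $m_0$, and
$$
|R_z(u)-R_z(u')|=|u-u'|\,|u+u'-2m_0|\le2b|u-u'|/w.
$$
The conditional second moment of $l(u,Y)-l(u',Y)=(u-u')(u+u'-2Y)$ is at least $4\sigma^2(u-u')^2$. This gives $C=1/(w\sigma)$. ∎

### A.2 Type-I error inflation (Theorem 3.2)

**Step 1 (a fractional power of the wealth).** As in Kakutani's (1948) argument, we work with a power below one. For $q\in(0,1)$ and $|x|\le1$, Taylor's formula gives
$$
1+qx-(1+x)^q=q(1-q)x^2\int_0^1(1-t)(1+tx)^{q-2}\,dt\ge\frac{q(1-q)}4x^2.
$$
Indeed, the integral is at least $\int_0^1(1-t)(1+t)^{-2}dt=1-\log2>1/4$.

Put $g_n=\min(|\mu_n|,\mu_n^2/v_n)$, with $g_n=0$ if $v_n=0$. Then
$$
\mathbb E[(1+\lambda_nD_n)^q\mid\mathcal F_{n-1}]\le1+q\lambda_n\mu_n-\frac{q(1-q)}4\lambda_n^2v_n\le1+\frac q{1-q}g_n.
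$$
The last step follows by either dropping the quadratic term or maximizing over $\lambda_n\in\mathbb R$. Hence $W_N^q\exp(-\frac q{1-q}\sum_{n\le N}g_n)$ is a nonnegative supermartingale. By Ville's inequality,
$$
P\Big(\sup_NW_N\ge1/\alpha,\ \sum_ng_n\le S\Big)\le\exp\Big(-qL+\frac{qS}{1-q}\Big).
$$
For $0<S<L$, the choice $1-q=\sqrt{S/L}$ makes this at most $\alpha e^{2\sqrt{SL}}$. For $S=0$, let $q\to1$. For $S\ge L$ the theorem is trivial. It remains to prove $g_n\le C_0\gamma(a_n,b_n)$ when the scenario holds.

**Step 2 (bounded losses).** Condition on the past and drop the index from $a,b,\mu,v,r$. Given $(Y,Z)$, the variables $X$ and $\widetilde X$ are independent with laws $K$ and $K_n$. Writing $\operatorname{Var}_K$ for the variance over $x\sim K(\cdot\mid Z)$, we have
$$
\mu=\mathbb E\int r\,d(K_n-K),\qquad v\ge\mathbb E\operatorname{Var}_K(r).\tag{1}
$$
As in Reyero-Lobo et al. (2026a), duality gives $|\mu|\le ab$ in (i) and $|\mu|\le2ab$ in (ii).

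In (iii), center $r$ under $K$ and apply Cauchy–Schwarz to get
$$
\mu^2\le a^2\,\mathbb E\operatorname{Var}_K(r)\le a^2\min(b^2,v).
$$
Thus $g_n\le a\min(a,b)$. Scenario (iv) implies (iii).

**Step 3 (regular risks).** Let $f(x)=R_Z(\widehat m_n(x,Z))-R_Z(m_0(Z))$, so that $\mu=\mathbb E\int f\,d(K_n-K)$.

In (ii), regularity with $u'=m_0(Z)$ gives $0\le f\le Cb^2$. Hence $|\mu|\le Cab^2$.

In (iv), regularity gives
$$
\operatorname{Var}_K(f)=\frac12\iint(f(x)-f(x'))^2\,dK\,dK\le C^2b^2\,\mathbb E[\operatorname{Var}_K(r)\mid Z].
$$
By Cauchy–Schwarz and (1), $\mu^2\le a^2\,\mathbb E\operatorname{Var}_K(f)\le C^2a^2b^2v$. ∎

### A.3 Regret of GRAPA

The following is a standard follow-the-leader argument; see Hazan et al. (2007).

**Lemma A.1.** On every path with $|D_n|\le1/2$, GRAPA satisfies
$$
\Big|\max_{\lambda\in[0,1]}F_N(\lambda)-\log W_N\Big|=O(1+\log^+V_N),
$$
with a constant depending on the path.

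*Proof.* Let $f_n(\lambda)=\log(1+\lambda D_n)$. Then $|f_n'|\le2|D_n|$ and $-f_n''\ge\frac49D_n^2$. For $h=\lambda_{n+1}-\lambda_n$, optimality gives $F_n'(\lambda_{n+1})h\ge0$ and $F_{n-1}'(\lambda_n)h\le0$. Therefore
$$
\tfrac49V_nh^2\le\big(F_n'(\lambda_n)-F_n'(\lambda_{n+1})\big)h\le f_n'(\lambda_n)h\le2|D_n||h|.
$$
When $V_n>0$, it follows that $f_n(\lambda_{n+1})-f_n(\lambda_n)\le9D_n^2/V_n$. Optimality also gives
$$
f_n(\lambda_n)\le\max F_n-\max F_{n-1}\le f_n(\lambda_{n+1}).
$$
Summing, the regret lies between $0$ and $9\sum_{n\le N:\,V_n>0}D_n^2/V_n$. After the first nonzero term, each summand is at most $\log(V_n/V_{n-1})$. ∎

### A.4 Lower bounds (Theorem 3.3 and Remark 3.4)

**Step 1 (construction).** Outputs and predictions range over $[-1/4,1/4]$. On this interval both squared and absolute loss are $1$-Lipschitz in the prediction. The input space is $[0,1]\cup\{2\}$. Let $X$ be uniform on $[0,1]$, with $X,Y,Z$ independent.

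Given $p,d\ge0$ and $h,s\in[0,1/16]$, take $A=[0,p]$ if $p>0$ and $A=\{2\}$ if $p=0$. Let the estimated kernel give mass $p+d$ to $A$ and be uniform on each of $A$ and $[0,1]\setminus A$. Let $\widehat m=h+s\mathbf 1_A$. With $\Delta=l(h+s,Y)-l(h,Y)$,
$$
D=\Delta\big(\mathbf 1_A(\widetilde X)-\mathbf 1_A(X)\big),\qquad\mu=d\,\mathbb E\Delta,\qquad v\le(2p+d)\,\mathbb E\Delta^2.
$$
The total variation error is $d$. If $p>0$, the chi-squared error is $d^2/(p(1-p))$. If $p=0$, the Wasserstein error is at most $2d$ and $r$ is $s$-Lipschitz in $x$.

We use two output laws. Both have $m_0=0$, so $|r|\le\widehat m$.

- *Squared loss.* Let $Y=\pm1/16$ with equal probabilities. The risk is $32$-regular, $\mathbb E\Delta=s(2h+s)$, and $\mathbb E\Delta^2=s^2((2h+s)^2+1/64)\le s^2/16$.
- *Absolute loss.* Let $Y=0$ with probability $3/4$ and $Y=1/4$ otherwise. For $h=0$, we have $\mathbb E\Delta=s/2$ and $\mathbb E\Delta^2=s^2$.

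For $a,b>0$, put $t=\min(a,b)$ and choose the parameters as follows.

| Cell | Loss | $p$ | $d$ | $16h$ | $16s$ | Lower bound on $\mu$ |
|---|---|---|---|---|---|---|
| (i), both columns | squared | $0$ | $a/2$ | $1$ | $b$ | $ab/256$ |
| (ii), bounded | absolute | $0$ | $a$ | $0$ | $b$ | $ab/32$ |
| (ii), regular | squared | $0$ | $a$ | $0$ | $b$ | $ab^2/256$ |
| (iii), both columns | squared | $t^2/4$ | $at/4$ | $0$ | $1$ | $at/1024$ |
| (iv), bounded | absolute | $1/2$ | $a/2$ | $0$ | $t$ | $at/64$ |
| (iv), regular | squared | $1/2$ | $a/2$ | $b$ | $ab$ | $a^2b^2/256$ |

Substitution shows that each row satisfies its scenario and
$$
|D|\le1/16,\qquad\mu\ge\gamma(a,b)/1024,\qquad v\le\mu/2.
$$
For row (iii), use $\mathbb Er^2\le ps^2$ and $p\le d$. In round $n$ we use the row with $(a,b)=(a_n,b_n)$, or the exact kernel and Bayes predictor if $a_nb_n=0$.

**Step 2 (the wealth diverges).** The $D_n$ are independent, and $M_N=\sum_{n\le N}\mu_n\to\infty$. Both $D_n$ and $D_n^2$ have variance at most $\mu_n$, and $\sum_{n:\,M_n>0}\mu_n/M_n^2<\infty$. Kolmogorov's strong law gives, almost surely,
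$$
\sum_{n\le N}D_n=(1+o(1))M_N,\qquad V_N\le(1/2+o(1))M_N.
$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$
F_N(\lambda)\ge\lambda(1/2-o(1))M_N\longrightarrow\infty
$$
for all $\lambda\in(0,1]$ simultaneously. Fatou's lemma handles mixtures. For GRAPA, Lemma A.1 gives $\log W_N\ge F_N(1)-O(\log M_N)\to\infty$. ∎

**Proof of Remark 3.4.** Use the last row with $a=b=\epsilon$ for $N=\lfloor s_0/\epsilon^4\rfloor$ rounds, but take $s=16\sqrt{L/N}$. Use exact learners afterwards, and bet $\lambda=1$. Since $s=O(\epsilon^2)$, scenario (iv) holds for small $\epsilon$. Moreover,
$$
\mu=(1+o(1))\epsilon^2s/16,\qquad v=(1+o(1))s^2/128.
$$
Thus $N\mu\to\sqrt{s_0L}$ and $Nv\to2L$ as $\epsilon\to0$. The increments vanish uniformly, so the final log-wealth converges in law to $\mathcal N(\sqrt{s_0L}-L,\,2L)$. The probability that this normal variable exceeds $L$ is the stated bound. ∎

### A.5 Loss-based tests (Theorem 4.1 and Corollary 4.2)

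We use a hidden confounder, as in the hardness argument of Shah and Peters (2020). Outputs and predictions again range over $[-1/4,1/4]$. Fix $\pi\le1/2$, $\rho\in(0,1]$ and $w\le1/16$.

Under $P$, let $Z\sim\mathrm{Ber}(\pi)$. Let $X=Z$ with probability $\rho$, and otherwise let $X$ be an independent $\mathrm{Ber}(\pi)$ variable. Let $Y=wZ\pm1/16$, with an independent fair sign. Obtain $Q$ by replacing $Z$ with an independent copy. Take
$$
K'=\mathrm{Ber}(\pi),\qquad m(x)=w(\pi+\rho(x-\pi))=\mathbb E[Y\mid X=x].
$$
The triple $(X,\widetilde X,Y)$ has the same law under $P$ and $Q$, which proves part 3. Under $Q$, the kernel and model are exact, and
$$
\mu=\mathbb E(m(\widetilde X)-m(X))^2=2w^2\rho^2\pi(1-\pi).
$$
Since $|m(X)+m(\widetilde X)-2Y|\le1/4$, we have $v\le\mu/16$. Hence
$$
\mathbb E_Q\log(1+D)\ge\mu-v\ge w^2\rho^2\pi/2.\tag{2}
$$

Under $P$, we have $|r|\le|m(x)-wz|\le w$ and
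$$
\mathbb Er^2\le w^2\pi(1-\pi)(1-\rho^2)\le2w^2\pi(1-\rho).
$$
Suppose $\rho<1$, and either $\rho\ge1/2$ or $\pi=1/2$. Then $K(z\mid z)\ge1/2$ for both values of $z$, and so
$$
\mathbb E\chi^2(K'\Vert K)=\mathbb E\frac{\rho^2(Z-\pi)^2}{K(0\mid Z)K(1\mid Z)}\le\frac{4\rho^2\pi(1-\pi)}{1-\rho}.
$$
If $\rho=1$, the mean total variation error is $2\pi(1-\pi)$. With $t=\min(a,b)$, choose:

| Scenario | $\pi$ | $\rho$ | $16w$ |
|---|---|---|---|
| (i) | $ab/2$ | $1$ | $1$ |
| (ii) | $a/2$ | $1$ | $b$ |
| (iii) | $at/8$ | $1-t/(2a)$ | $1$ |
| (iv) | $1/2$ | $a/2$ | $b$ |

In (i), relabel the values of $X$ as $0$ and $1/b$. The Wasserstein error is then at most $2\pi/b=a$, and $r$ is $wb$-Lipschitz. The displayed bounds give part 1 in the other rows, and (2) gives part 2 in every row. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 in scenario (iii) with $b=a$. Under $P$, use $(K',m)$ for $N=\lfloor\varepsilon^2/(4a^4)\rfloor$ rounds and exact learners afterwards. Then
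$$
\sum_nn^{-1/2}a_nb_n\le2a^2\sqrt N\le\varepsilon.
$$
A triply robust test therefore rejects by time $N$ with probability at most $1/2$ under $P$, and hence under $Q$. For the constant bet, Wald's identity bounds the expected rejection time under $Q$ by $2^{14}(L+\log2)/a^2$. ∎

**The Krichevsky–Trofimov bet.** Suppose scenario (iii) holds, and let $H=\sum_nn^{-1/2}a_nb_n$. We have
$$
\mathbb E\Big|\sum_{i<n}(D_i-\mu_i)\Big|\le\sqrt n,\qquad\sum_{i<n}|\mu_i|\le H\sqrt n.
$$
Thus $\mathbb E|\lambda_n|\le(1+H)/\sqrt n$ and $\mathbb E\sum_n|\lambda_n\mu_n|\le H(1+H)$. The process $W_N\exp(-\sum_{n\le N}|\lambda_n\mu_n|)$ is a supermartingale. Markov's and Ville's inequalities bound the type-I error by $\sqrt H(1+H)+\alpha e^{\sqrt H}$. For $\alpha<1/2$, this is below $1/2$ when $H$ is small. ∎

### A.6 Growth exponent (Theorem 5.1)

**Step 1 (logarithmic averages).** Let $G_n=n^{-1/2}\sum_{i<n}\xi_i$. If $f$ is locally Lipschitz and positively homogeneous of degree two, then for some $c$,
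$$
|f(x)-f(x')|\le c(\|x\|+\|x'\|)\|x-x'\|.\tag{3}
$$
Following the method of Lacey and Philipp (1990), we show that
$$
\frac1{\log N}\sum_{n\le N}\frac{f(G_n)}n\longrightarrow\mathbb Ef(G)\qquad\text{almost surely.}\tag{4}
$$
By treating $f+c\|\cdot\|^2$ and $c\|\cdot\|^2$ separately, we may assume $f\ge0$. Every moment of $G_n$ is bounded in $n$, so $\mathbb Ef(G_n)\to\mathbb Ef(G)$.

For $m\le n$, the vector $G_n-\sqrt{m/n}\,G_m$ is independent of $G_m$. By (3), replacing $G_n$ with this vector changes $f(G_n)$ by $O(\sqrt{m/n})$ in $L_2$. Thus $\operatorname{Cov}(f(G_m),f(G_n))=O(\sqrt{m/n})$, and the sum in (4) has variance $O(\log N)$.

Chebyshev's inequality and Borel–Cantelli give (4) along $N_j=\lceil e^{j^2}\rceil$. Monotonicity of the sum extends it to all $N$.

**Step 2 (the wealth).** By the law of the iterated logarithm and (3), both $|f(\omega_n)-f(G_n)/n|$ and $\|\omega_n\|^3$ are almost surely summable. Applying (4) to $\bar\mu$ and $\bar v$ gives
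$$
\sum_{n\le N}\mu_n=(\mu_\star+o(1))\log N,\qquad\sum_{n\le N}v_n=(v_\star+o(1))\log N.
$$
The martingale differences $D_n-\mu_n$ and $D_n^2-v_n$ have conditional variances at most $v_n$. By the martingale strong law, their sums are $o(\log N)$. Also $\sum_n|D_n|^3<\infty$. Consequently, uniformly in $\lambda\in[0,1]$,
$$
\frac{F_N(\lambda)}{\log N}\longrightarrow\lambda\mu_\star-\frac{\lambda^2v_\star}2.
$$
The limit has the unique maximizer $\lambda_\star$, so the GRAPA bets converge to it. By Lemma A.1, the GRAPA log-wealth is $\max F_N+O(\log\log N)$. ∎

### A.7 The least squares example (Theorem 5.2)

Put $U=Z_1Z_2$, $\eta=X-\theta^\top\bar Z$, $\sigma^2(Z)=1-(\theta^\top\bar Z)^2$ and $\nu=\mathbb E\eta^2=1-\|\theta\|_2^2$. Direct calculation gives
$$
\mathbb E[Y\mid Z]=U/40,\qquad\mathbb E[U\bar Z]=0,\qquad\mathbb E[U\sigma^2(Z)]=-2\theta_1\theta_2.\tag{5}
$$

**Step 1 (the learners).** Before clipping, write $\widehat m_n(x,z)=h^\top\bar z+\beta x$. Let $e(z)$ be the error in the fitted conditional mean of $X$, and set $\omega_n=(h,\beta,e)$.

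By (5) and conditional independence, $\mathbb E[Y\bar Z]=0$ and $\mathbb E[YX]=0$. The Gram matrix of $(\bar Z,X)$ is nonsingular because $\nu>0$. Hence the population least squares predictor is $0=m_0$.

The sample space is finite. Near the true probabilities, every estimator is a smooth function of the empirical frequencies. For (c), this follows from concavity of the log-likelihood and the implicit function theorem, since the Fisher information $I=\mathbb E[\bar Z\bar Z^\top/\sigma^2(Z)]$ is nonsingular.

Taylor expansion and the law of the iterated logarithm therefore give the expansion required by Theorem 5.1, with remainder $O(\log\log n/n)$. They also give the stated error rates, because $K$ is bounded away from zero. Clipping is eventually inactive.

The influence function of $\beta$ is $Y\eta/\nu$. Those of $e(z)$ are
$$
\text{(a)}\ \ 4\eta\mathbf 1_{\{Z=z\}},\qquad\text{(b)}\ \ \eta\,\bar z^\top\bar Z,\qquad\text{(c)}\ \ \eta\,\bar z^\top I^{-1}\bar Z/\sigma^2(Z).
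$$

**Step 2 (conditional moments).** For $|u|\le1/16$,
$$
R_Z(u)-R_Z(0)=P(Y=0\mid Z)\,|u|+\frac{1+U}{10}u.
$$
The signed measure $K_n-K$ puts mass $\pm e(Z)/2$ at $x=\pm1$. For small $\omega_n$ we thus have, exactly,
$$
\mu_n=\beta\,\mathbb E_Z\Big[\frac{1+U}{10}e(Z)\Big]+\frac12\mathbb E_Z\Big[P(Y=0\mid Z)\,e(Z)\big(|h^\top\bar Z+\beta|-|h^\top\bar Z-\beta|\big)\Big].\tag{6}
$$
This defines $\bar\mu$.

Given $Z$, the dummy differs from $X$ with probability $\sigma^2(Z)/2+O(\|e\|)$, independently of $Y$. When it does, $D_n^2$ equals $4\beta^2$ if $Y\ne0$, and $4\min(\beta^2,(h^\top\bar Z)^2)$ if $Y=0$. Hence
$$
\bar v=2\,\mathbb E_Z\Big[\sigma^2(Z)\Big(P(Y\ne0\mid Z)\beta^2+P(Y=0\mid Z)\min\big(\beta^2,(h^\top\bar Z)^2\big)\Big)\Big].
$$
Both functions are locally Lipschitz and positively homogeneous of degree two. We have $v_\star>0$ because $Y\eta$ is nondegenerate. Finally, $|D_n|\le\min(2|\beta|,1/2)$. Theorem 5.1 therefore applies.

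**Step 3 (the drift).** The second term of (6) is odd in $\omega_n$, so its Gaussian mean is zero. Thus $\mu_\star$ is the covariance of the influence functions of $\beta$ and of $\mathbb E_Z[(1+U)e(Z)]/10$.

In case (a), the latter is $\eta(1+U)/10$. By (5),
$$
\mu_\star=\frac{\mathbb E[\sigma^2(Z)U(1+U)]}{400\nu}=\frac{\nu-2\theta_1\theta_2}{400\nu}.
$$
The numerator is $1-\theta_0^2-(\theta_1+\theta_2)^2$, which is positive because $\|\theta\|_1<1$.

In case (b), the influence function is $\eta/10$, so
$$
\mu_\star=\frac{\mathbb E[\sigma^2(Z)U]}{400\nu}=-\frac{\theta_1\theta_2}{200\nu}.
$$

In case (c), it is a linear combination of the entries of $\eta\bar Z/\sigma^2(Z)$. Since $\mathbb E[Y\eta^2\bar Z/\sigma^2(Z)]=\mathbb E[U\bar Z]/40=0$, we get $\mu_\star=0$. The conclusions now follow from Theorem 5.1.

For Remark 5.3, the parameter vector of each label has limiting covariance $k\Sigma$, while $\bar\mu$ and $\bar v$ are averaged over the labels. Homogeneity multiplies both $\mu_\star$ and $v_\star$ by $k$. ∎
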